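# A Short Proof of ICRA Convergence under an Exact Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Petridis and Kehagias (1996) asserts that their Incremental Credit Assignment (ICRA) scheme gives all credit, with probability one, to the predictor of highest mean score. We show that the theorem is false as stated, even for a Gaussian source which is one of two candidates. We then give a short proof of the corrected theorem. We assume that the error vectors are i.i.d. and that the scores, multiplied by the gain, differ by less than one, which keeps the credits positive. The original conclusion then holds, for every initial credit vector giving the best predictor positive credit, if and only if certain expected logarithms are nonnegative. The convergence proof consists of two telescoping sums and uses no martingale theory. The condition is satisfied at all sufficiently small gains.

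## 1 Introduction

Suppose that $K$ predictors compete on one time series and that we wish to identify the best of them online. The ICRA scheme of (Petridis & Kehagias, 1996) keeps a credit $q_t^k$ for each predictor and shifts credit towards those with small errors. Theorem 2 of that paper states that if predictor $m$ has strictly the highest mean score and $q_0^m>0$, then $q_t^m\to1$ with probability one.

This statement cannot be proved as printed, because it is false (Section 5, Example 3). The original proof passes from $q_t^m>0$ for all $t$ to $\lim q_t^m>0$, and that step fails. We therefore add one hypothesis, condition (5) below. Under the standing assumptions of Section 2, we prove the original conclusion from (5) (Theorem 2) and show that no weaker hypothesis yields it (Theorem 4). If only strictly positive initial credits are allowed, the exact condition is different for $K\ge3$; it is given in Theorem 5.

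The ingredients have a history. The ICRA update coincides with ML-Prod at equal learning rates (Gaillard, Stoltz & van Erven, 2014) and with the weighted-score update of (Freeman et al., 2020). Both papers telescope the logarithm of a weight and apply $\ln(1+x)\ge x-x^2$, following (Cesa-Bianchi, Mansour & Stoltz, 2007). Taking expectations in Theorem 1 of Gaillard et al. readily gives convergence for small gains, and this is the simplest earlier route we know. We keep the telescoping and replace the quadratic estimate by concavity. This removes the second-order term and reaches the exact threshold.

Using the expected logarithm of a share to prove its survival is standard in evolutionary finance; see (Drokin & Zhitlukhin, 2020). The zero-one argument in Step 2 of our proof is a variant of Lemma 2.1 of (Oyarzun & Ruf, 2014), who refer it to Norman. That an upward drift does not prevent extinction is known for bandit algorithms (Lamberton, Pagès & Tarrès, 2004) and for the continuous-time analogue of ICRA (Mertikopoulos & Viossat, 2016). Our Lemma 3 adapts the logarithmic stability test of population genetics (Karlin & Lieberman, 1974; Kroumi, 2026). We know of no earlier correction of the ICRA theorem, or statement of its exact condition.

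The convergence proof is contained in Sections 2 and 3. The remaining sections show why its hypothesis is needed and when it holds.

## 2 Incremental Credit Assignment Scheme

At time $t$, predictor $k\in\{1,\dots,K\}$, $K\ge2$, makes an error $e_t^k$ and receives the score $g_k(e_t^k)$, where

$$g_k(e)\doteq C(\sigma_k)\exp\left(-\frac{e^2}{2\sigma_k^2}\right),\qquad C(\sigma)\doteq\frac1{\sqrt{2\pi}\,\sigma}. \tag{1}$$

Until Section 5, any bounded measurable functions $g_k$ would serve equally well. Given a gain $\gamma>0$ and a fixed probability vector $q_0$, the credits evolve by

$$q_t^k=q_{t-1}^k\Big\{1+\gamma\Big[g_k(e_t^k)-\sum_{j}q_{t-1}^j\,g_j(e_t^j)\Big]\Big\}. \tag{2}$$

Define

$$a_k\doteq E\,g_k(e_t^k),\qquad d_t^{ij}\doteq\gamma\,[g_i(e_t^i)-g_j(e_t^j)],\qquad \lambda_{ij}\doteq E\ln(1+d_t^{ij}). \tag{3}$$

Thus $a_k$ is the mean score of predictor $k$. The number $\lambda_{ij}\in[-\infty,\ln2]$ is the growth rate of a very small credit $q^i$ while predictor $j$ holds the rest. Two assumptions are in force throughout.

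**(A1)** The vectors $(e_t^1,\dots,e_t^K)$, $t=1,2,\dots$, are i.i.d. The components of one vector may be dependent.

**(A2)** $|d_t^{ij}|<1$ for all $i,j$. This holds, for instance, if $\gamma C(\sigma_k)\le1$ for all $k$.

(A1) expresses the stationarity and whiteness assumed by Petridis and Kehagias. They state no bound on $\gamma$, but their proof needs the credits to stay in $[0,1]$, and (A2) ensures this. If $d_1^{ij}<-1$ and $q_0^j$ is close enough to 1, a positive credit $q_0^i$ turns negative in one step.

## 3 Convergence

We first write the update as an average.

**Lemma 1** *Every $q_t$ is a probability vector, $q_t^k>0$ if and only if $q_0^k>0$, and*

$$q_t^k=q_{t-1}^k\sum_j q_{t-1}^j\,(1+d_t^{kj}). \tag{4}$$

**Proof:** If $q_{t-1}$ is a probability vector, then (2) is the same as (4). The sum in (4) is positive by (A2). Summing (4) over $k$ gives 1, because $d_t^{kj}=-d_t^{jk}$. Induction completes the proof. •

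**Theorem 2** *Assume (A1) and (A2). Suppose $a_m$ is the unique maximum of $a_1,\dots,a_K$, and*

$$\lambda_{mj}\ge0\quad\text{for all }j\ne m. \tag{5}$$

*If $q_0^m>0$, then with probability 1, $q_t^m\to1$ and $q_t^k\to0$ for $k\ne m$.*

**Remarks:** First, Step 1 below is the entire proof when the inequalities (5) are strict. Step 2 is needed only for equality. Second, (A1) is used only to bound the conditional means of $d_t^{mj}$ and $\ln(1+d_t^{mj})$ given the past. The proof therefore applies to any error process for which, when $j\ne m$, the first is at least a positive constant and the second is nonnegative.

**Proof:** Write $p_t\doteq q_t^m$. By Lemma 1 it suffices to show that $p_t\to1$. Note that $d_t^{mm}=0$ and that $q_{t-1}$ is independent of the errors at time $t$.

*Step 1.* Let $\lambda\doteq\min_{j\ne m}\lambda_{mj}\ge0$. By (4) and the concavity of the logarithm,

$$\ln p_t-\ln p_{t-1}\ \ge\ \sum_{j\ne m}q_{t-1}^j\ln(1+d_t^{mj}).$$

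The right side is integrable by (5), and its mean is at least $\lambda E(1-p_{t-1})$. Summing over time,

$$0\ \ge\ E\ln p_t\ \ge\ \ln p_0+\lambda\sum_{s<t}E(1-p_s). \tag{6}$$

If $\lambda>0$, then $\sum_s(1-p_s)$ has finite mean. It is thus finite with probability 1, and $p_t\to1$.

*Step 2.* Let $\delta\doteq\gamma\min_{j\ne m}(a_m-a_j)>0$. By (4),

$$p_t-p_{t-1}=p_{t-1}\sum_{j\ne m}q_{t-1}^j\,d_t^{mj}.$$

This increment has mean at least $\delta E[p_{t-1}(1-p_{t-1})]$ and absolute value at most $p_{t-1}(1-p_{t-1})$. The first fact telescopes to $\sum_tE[p_t(1-p_t)]\le1/\delta$, so $\sum_tp_t(1-p_t)<\infty$ with probability 1. By the second fact $p_t$ then converges, and its limit $p$ is 0 or 1. Finally, Fatou's lemma and (6) give $E\ln(1/p)\le\ln(1/p_0)<\infty$. Hence $p=1$ with probability 1. •

Only the last two sentences of Step 2 use (5). Without it we still obtain that $q_t^m$ tends to 0 or to 1, and this is the part of the original theorem that survives in general.

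## 4 Exactness of the Condition

We now show that an inferior predictor can capture all the credit.

**Lemma 3** *Fix $j$ and suppose $\lambda_{ij}<0$ for all $i\ne j$. There is an $r>0$ such that $Prob(q_t^j\to1)\ge1/2$ whenever $1-q_0^j\le r$.*

**Proof:** By monotone convergence there is an $\eta>0$ with $E\ln(1+\eta+d_t^{ij})<0$ for all $i\ne j$. By the strong law of large numbers, the products

$$\Pi_t^i\doteq\prod_{s=1}^t(1+\eta+d_s^{ij}),\qquad \Pi_0^i\doteq1,$$

tend to 0 geometrically with probability 1. Hence $M\doteq\sup_{t\ge0,\,i\ne j}\Pi_t^i$ is finite. Since $d_t^{il}=d_t^{ij}+d_t^{jl}$, (4) and (A2) give

$$q_t^i\le q_{t-1}^i\,(1+\eta+d_t^{ij})\qquad\text{whenever }1-q_{t-1}^j\le\eta. \tag{7}$$

Choose $r>0$ with $Prob(rM\le\eta)\ge1/2$. On this event, induction on $t$ using (7) gives $q_t^i\le q_0^i\Pi_t^i$ for all $i\ne j$, and $1-q_t^j\le rM\le\eta$. Therefore $q_t^j\to1$. •

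**Theorem 4** *Assume (A1) and (A2), and suppose $\lambda_{mj}<0$ for some $j\ne m$. If $q_0^m$ and $q_0^j$ are positive and sum to 1, then $q_t^m\to0$ with positive probability. Consequently, when $a_m$ is the unique maximum, the conclusion of Theorem 2 holds for every $q_0$ with $q_0^m>0$ if and only if (5) holds.*

**Proof:** All other credits remain zero, so we may take $K=2$. Since $\lambda_{mj}<0$, there is a $b\in(0,1)$ with $Prob(d_t^{mj}\le-b)>0$. With positive probability this inequality holds at each of the first $n$ steps. In that case $q_t^j$ increases during these steps, and $q_n^m\le(1-bq_0^j)^n$. For large $n$ this is below the $r$ of Lemma 3. The later errors are independent of the first $n$, so Lemma 3 applies from time $n$. •

For $K\ge3$, Theorem 4 uses initial vectors with zero entries. The statement of the original theorem allows these, but eq. (12) of that paper initializes every credit to a positive value. For completeness we settle this version too. Predictors whose scores agree with probability 1 can be merged, since their total credit obeys the same recursion. We may thus suppose that there are no such duplicates.

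**Theorem 5** *Assume (A1) and (A2). Suppose $a_m$ is the unique maximum and no $d_t^{ij}$ with $i\ne j$ vanishes with probability 1. Then $q_t^m\to1$ with probability 1 for every strictly positive $q_0$ if and only if for each $j\ne m$ there is an $i\ne j$ with $\lambda_{ij}\ge0$.*

**Proof:** Necessity is Lemma 3. For sufficiency we use the theorem that a submartingale $Y_t$ with $\sup_tE\max(Y_t,0)<\infty$ has a finite limit with probability 1 (Billingsley, 1986).

*Some credit tends to 1.* By (4), the increment at time $t$ of the bounded sequence $\sum_ka_kq_t^k$ has mean

$$\gamma\sum_{k<l}(a_k-a_l)^2E(q_{t-1}^kq_{t-1}^l).$$

Hence $\sum_tE(q_t^kq_t^l)<\infty$ whenever $a_k\ne a_l$. The conditional mean increments of $q_t^k$, namely $\gamma\sum_l(a_k-a_l)q_{t-1}^kq_{t-1}^l$, are therefore absolutely summable in $L^1$. Subtracting their partial sums from $q_t^k$ leaves an $L^1$-bounded martingale, so $q_t$ converges with probability 1.

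If two credits $q_t^k$ and $q_t^l$ have positive limits, then $q_t^k/q_{t-1}^k-q_t^l/q_{t-1}^l=d_t^{kl}$ tends to 0. This has probability zero, as the $d_t^{kl}$ are i.i.d. and do not vanish almost surely. So exactly one credit has a positive limit.

*It is not the credit of any $j\ne m$.* Split the indices $i\ne j$ into the nonempty set $I$ where $\lambda_{ij}\ge0$ and the set $N$ where $\lambda_{ij}<0$. Put

$$R_t\doteq\sum_{i\in I}q_t^i,\qquad \varepsilon_t\doteq\sum_{i\in N}q_t^i<1,\qquad B_t\doteq-\sum_{s<t}\ln(1-\varepsilon_s).$$

Choose $\eta$ as in the proof of Lemma 3, for the indices in $N$. On the event $q_t^j\to1$, (7) applies at all large times. There $\varepsilon_t$ decays geometrically, so $B_\infty<\infty$.

Now sum (4) over $k\in I$. The differences between members of $I$ cancel, and the terms involving $N$ are positive. With $w_i\doteq q_{t-1}^jq_{t-1}^i/R_{t-1}$ we get

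$$\frac{R_t}{R_{t-1}}\ \ge\ R_{t-1}+\sum_{i\in I}w_i(1+d_t^{ij}).$$

The weights $R_{t-1}$ and $w_i$ total $1-\varepsilon_{t-1}$. By concavity, $Y_t\doteq\ln R_t+B_t$ satisfies

$$Y_t-Y_{t-1}\ \ge\ \sum_{i\in I}\frac{w_i}{1-\varepsilon_{t-1}}\ln(1+d_t^{ij}).$$

The right side is integrable and has nonnegative conditional mean. Stop $Y_t$ at the first $t$ with $B_{t+1}>n$, which is a stopping time. The result is a submartingale bounded above by $n$, so it has a finite limit. As $n$ is arbitrary, $R_t$ has a positive limit almost surely on the event $B_\infty<\infty$. But $q_t^j\to1$ forces both $B_\infty<\infty$ and $R_t\to0$, so it has probability zero. •

## 5 Examples

**1. Small Gain.** Let $G\doteq\max_kC(\sigma_k)$ and $\Delta\doteq\min_{j\ne m}(a_m-a_j)>0$. Take

$$\gamma\le\min\left\{\frac1{2G},\ \frac{\Delta}{G^2}\right\}.$$

Then $|d_t^{mj}|\le\gamma G\le1/2$, and $\ln(1+x)\ge x-x^2$ gives $\lambda_{mj}\ge\gamma\Delta-\gamma^2G^2\ge0$. So the original conclusion holds for every error distribution with a unique best predictor, once the gain is small enough for that distribution.

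**2. A Correct Gaussian Model.** Suppose $e_t^m$ has density $g_m$. For $j\ne m$ let $e_t^j=e_t^m+\mu_j$, with $\mu_j$ constant, $\sigma_j\ge\sigma_m$ and $(\mu_j,\sigma_j)\ne(0,\sigma_m)$. Then $a_j$ is the $N(0,\sigma_m^2+\sigma_j^2)$ density at $\mu_j$, so $a_m$ is the unique maximum. We show that (5) holds for every $\gamma\le1/C(\sigma_m)$.

For $u,v\in(0,1]$ we have

$$u\ln(1+u-v)\ge\tfrac12(u^2-v^2).$$

Indeed, the difference of the two sides vanishes at $v=u$, and its derivative in $v$ is $(v-u)(1-v)/(1+u-v)$. Take $u=\gamma g_m(e)$ and $v=\gamma g_j(e+\mu_j)$, and integrate:

$$\lambda_{mj}=\frac1\gamma\int u\ln(1+u-v)\,de\ \ge\ \frac{\gamma}{4\sqrt\pi}\left(\frac1{\sigma_m}-\frac1{\sigma_j}\right)\ \ge\ 0.$$

In particular, the original theorem is true in this model when all the $\sigma_k$ are equal and $\gamma C(\sigma_m)\le1$.

**3. A Counterexample.** Let source 1 emit i.i.d. $N(0,1)$ values and source 2 emit i.i.d. $N(\mu,1/4)$ values. Use the optimal predictors $0$ and $\mu$, with the correct parameters $\sigma_1=1$ and $\sigma_2=1/2$. Let the observed series $y_t$ come from source 1, so that $e_t^1=y_t$ and $e_t^2=y_t-\mu$. Fix any $\gamma\in(0,1]$. Then (A1) holds, and so does (A2), since $|d_t^{12}|<0.8$. The mean scores are

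$$a_1=\frac1{\sqrt{4\pi}},\qquad a_2=\frac{\exp(-2\mu^2/5)}{\sqrt{5\pi/2}}.$$

They are equal at $\mu_0\doteq\sqrt{(5/4)\ln(8/5)}\approx0.77$, and $a_1>a_2$ for $\mu>\mu_0$.

At $\mu=\mu_0$ the variable $d_t^{12}$ has mean zero and is not almost surely zero. Since $\ln(1+x)<x$ for $x\ne0$, we get $\lambda_{12}<0$. By dominated convergence $\lambda_{12}$ is continuous in $\mu$, so it is still negative for $\mu$ slightly above $\mu_0$.

For such $\mu$, predictor 1 belongs to the true source and has strictly the highest mean score. All hypotheses of the original theorem hold. Yet by Theorem 4, $q_t^1\to0$ with positive probability from every strictly positive $q_0$, including $(1/2,1/2)$.

The same argument applies to independent centered errors $e_t^k\sim N(0,\sigma_k^2)$. Here $a_k=1/(2\sqrt\pi\,\sigma_k)$; start from the tie $\sigma_1=\sigma_2=1$ and increase $\sigma_2$ slightly. So the failure persists if every predictor is required to have centered Gaussian errors.

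## 6 Conclusions

At a fixed gain, the highest mean score does not guarantee that a predictor wins the ICRA competition. Under (A1) and (A2), the best predictor wins with probability one from every initial vector that gives it positive credit exactly when its growth rate $\lambda_{mj}$ against each single rival is nonnegative. The convergence proof rests on the fact that the update factor is an average of pairwise factors, so that concavity reduces $K$ competitors to pairwise comparisons. When the growth rates are positive, one telescoping sum completes the argument.
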